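\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\I}{\mathbb I^d}
\newcommand{\E}{\mathbf E}
\newcommand{\Lips}{Lip^{(N,s,r,c_0)}}

\begin{document}

\title{The sampling theorem for spatial sparseness:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chui, Lin, Zhang and Zhou stated a sampling theorem for regression functions of smoothness $r$ that are supported on $s$ of the $N^d$ cells of a cubic grid. With $\delta=s/N^d$, it says that the minimax risk from a large number $m$ of samples is $\delta^{d/(2r+d)}m^{-2r/(2r+d)}$, up to a logarithmic factor. We give a short, self-contained proof that, under the same hypotheses, the exact order is $\delta m^{-2r/(2r+d)}$. This proves their upper bound in a stronger form and without the logarithm. It also shows that their lower bound is false as stated, and gives the best possible replacement. We then reprove their upper bound for empirical risk minimization on deep ReLU nets, by a construction without product gates, and show that such nets attain the corrected rate up to a logarithmic factor.
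\end{abstract}

\section{Introduction}

In image and signal processing, the function to be learned often vanishes on most of its domain, while the location of its support is unknown. This feature is called spatial sparseness. Two questions about it are basic for learning theory: by how much does it reduce the error that can be reached with a given amount of data, and can deep neural networks (deep nets) realize the reduction?

Deep nets are natural candidates, since two hidden layers suffice to localize an input \cite{CLM}. Lin \cite{Lin} used this property to obtain learning rates for spatially sparse functions of smoothness $r\le1$. Chui, Lin, Zhang and Zhou \cite{CLZZ} treated all $r>0$ with the rectified linear unit (ReLU) as activation. They added a lower bound and called the resulting two-sided estimate a sampling theorem. Further constructions of nets for sparse targets appear in \cite{Liu,LWL}.

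The argument of \cite{CLZZ} rests on eleven lemmas, six of them quoted from other works. It reaches the sampling theorem through product gates, nets for polynomials, covering numbers of deep nets and an oracle inequality. Our aim is a direct proof. For the upper bound we count quantized piecewise polynomials and apply least squares to this finite set. For the lower bound we compare distributions in pairs. Beyond elementary analysis, we use only Taylor's formula and Hoeffding's lemma.

The direct proof shows that the theorem cannot hold exactly as printed. \emph{Its upper bound is true, and we prove more. Its lower bound is false, and we prove the sharp one in its place.} We also give an independent short proof of the upper bound of \cite{CLZZ} for empirical risk minimization (ERM) on deep ReLU nets. All statements and numbers cited from \cite{CLZZ} refer to its arXiv version.

Section \ref{S2} states the corrected sampling theorem and compares it with the original. Section \ref{S3} presents the results on deep nets. The upper bounds are proved in Section \ref{S4} and the lower bound in Section \ref{S5}. The whole proof of the sampling theorem is contained in Sections \ref{S4A} and \ref{S5}.

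\section{Sampling Theorem for Spatially Sparse and Smooth Functions}\label{S2}

We first recall the function class and then determine its minimax risk.

\subsection{Spatially sparse and smooth functions}

Let $\I=[0,1]^d$. For $K\in\mathbb N$, let $\mathcal B_K$ be the partition of $\I$ into $K^d$ closed cubes of side $1/K$. A function is \emph{$s$-sparse in $N^d$ partitions} if it vanishes outside a union $S$ of at most $s$ cubes of $\mathcal B_N$. Throughout, $1\le s\le N^d$ and
\[
 \delta:=s/N^d .
\]
Write $r=u+v$ with $u\in\mathbb N_0$ and $0<v\le1$. The class $Lip^{(r,c_0)}$ consists of the $u$ times differentiable functions $f$ on $\I$ with
\[
 |\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0\|x-x'\|^v,\qquad |\alpha|=u,\quad x,x'\in\I .
\]
Its members that are $s$-sparse in $N^d$ partitions form the class $\Lips$.

We write $\|\cdot\|_p$ for the norm of $L^p(\I)$ and $|E|$ for the Lebesgue measure of $E$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $r,d,c_0$, the output bound $M$ introduced below, and any further quantities that we name. They never depend on $m$, $s$ or $N$. We write $a\sim b$ if $a/b$ lies between two such constants.

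\subsection{The sampling theorem}

The sample $D=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from a distribution $\rho$ on $\I\times[-M,M]$. Let $\rho_X$ be the law of $x$, let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$, and let $f_\rho(x)=\E[y|x]$. The empirical risk $\mathcal E_D(f)=\frac1m\sum_i(f(x_i)-y_i)^2$ of a fixed function $f$ satisfies
\begin{equation}\label{excess}
 \E[\mathcal E_D(f)-\mathcal E_D(f_\rho)]=\|f-f_\rho\|_\rho^2 .
\end{equation}
Let $\mathcal M(N,s,r,c_0)$ be the set of all $\rho$ with $\rho_X$ uniform and $f_\rho\in\Lips$. The minimax risk is
\[
 e_m:=\inf_{f_D}\ \sup_{\rho\in\mathcal M(N,s,r,c_0)}\E\|f_D-f_\rho\|_\rho^2 ,
\]
where the infimum is over all estimators. (In \cite{CLZZ} the supremum is printed first. That quantity is zero, as one may then take $f_D=f_\rho$. We use the intended order, which is that of \cite{Lin}.)

Theorem 1 of \cite{CLZZ} asserts that, with constants independent of $m$, $s$ and $N$,
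\begin{equation}\label{old}
 C'\delta^{\frac d{2r+d}}m^{-\frac{2r}{2r+d}}\le e_m\le
 C''\delta^{\frac d{2r+d}}\Big(\frac m{\log m}\Big)^{-\frac{2r}{2r+d}}
 \qquad\text{whenever}\quad \frac m{\log m}\ge C^*\frac{N^{2r+2d}}s .
\end{equation}
Here $m\ge2$ is understood. Our main result is the following.

\begin{theorem}\label{T1}
Let $r,c_0,M>0$ and $d,s,N,m\in\mathbb N$ with $s\le N^d$. If
\begin{equation}\label{size}
 m\ge N^{2r+2d}/s,
\end{equation}
then
\begin{equation}\label{new}
 C_1\,\delta\, m^{-\frac{2r}{2r+d}}\le e_m\le C_2\,\delta\, m^{-\frac{2r}{2r+d}},
\end{equation}
where $C_1,C_2>0$ depend only on $r,d,c_0,M$.
\end{theorem}

\begin{corollary}\label{Cor}
The upper bound in \eqref{old} holds with $C^*=2$, even with the logarithm removed from the rate. The lower bound in \eqref{old} holds on each range $\delta\ge\delta_0>0$, with $C'$ depending on $\delta_0$. There are no constants $C',C^*>0$ for which it holds for all $m,s,N$.
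\end{corollary}

The removal of the logarithm was conjectured in \cite{CLZZ}. The new power of $\delta$ has a simple explanation. On a grid of side $1/K$, the squared bias is of order $\delta K^{-2r}$. In \cite{Lin,CLZZ} it is balanced against a variance of order $K^d/m$, up to logarithms. But only about $\delta K^d$ cells carry any signal, and under \eqref{size} it is cheap to find them. So the variance also acquires the factor $\delta$. For $\delta=1$, \eqref{new} is the classical rate of Stone \cite{Stone}.

The error in the lower bound of \cite{CLZZ} lies in Step 3 of the proof of Lemma 11 there. That proof uses bumps $g_k$ of width $1/N^*$ and height $(N^*)^{-r}$, where $(N^*)^{2r+d}\sim m\delta$, and it needs $\E\sum_ig_k(x_i)^2$ to stay bounded. This expectation is taken to be $\|g_k\|_2^2$ times the number of samples in $S$, which is about $m\delta$. However, a sample conditioned to lie in $S$ has density $1/\delta$ there. The true value is $m\|g_k\|_2^2\sim1/\delta$.

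That proof is carried out with Gaussian noise in place of bounded outputs. The lower bound in \eqref{old} fails in the Gaussian model too; see the end of Section \ref{S5}.

\section{Deep Nets in Realizing the Sharp Rate}\label{S3}

We now turn to deep nets. One building block will serve both to localize the input and to evaluate polynomials.

\subsection{Deep ReLU nets}

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. A deep ReLU net with $L$ hidden layers is a function $h(x)=\vec a\cdot\vec h_L(x)$, where
\[
 \vec h_0(x)=x,\qquad \vec h_k(x)=\sigma\big(W_k\vec h_{k-1}(x)+\vec b_k\big),\quad k=1,\dots,L .
\]
A \emph{structure} fixes the widths of the layers and the entries of $W_k,\vec b_k,\vec a$ that may be nonzero. All these entries count as \emph{free parameters}. As in \cite{CLZZ}, the problem is to exhibit a suitable structure that does not depend on the target function.

\subsection{Deep ReLU nets for localized approximation}

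For a cube $B=\xi+[0,\beta]^d$, put $\phi_B(t)=\xi+\beta t$. Given $0<\tau\le1/2$, we call $\phi_B([\tau,1-\tau]^d)$ the \emph{core} of $B$.

Let $\mathcal A\subseteq\mathcal B_\kappa$ be a family of at most $\mu$ cubes, where $\kappa,\mu\in\mathbb N$, and let $\Lambda\ge\kappa$ and $q\ge d$. For each $B\in\mathcal A$, let $F_B:\mathbb R^q\to\mathbb R^q$ be an affine map with coefficients bounded by $\Lambda$. Writing $t$ for the first $d$ coordinates of $z\in\mathbb R^q$, define
\begin{align}
 G_B(t)&=\frac\Lambda\tau\sum_{i=1}^d\big[\sigma(\tau-w_i)+\sigma(w_i-1+\tau)\big],\qquad w=\phi_B^{-1}(t),\nonumber\\
 \Phi(z)&=\sum_{B\in\mathcal A}\big[\sigma(F_B(z)-G_B(t))-\sigma(-F_B(z)-G_B(t))\big],\label{switch}
\end{align}
where $G_B(t)$ is subtracted from every coordinate.

\begin{proposition}\label{P1}
Suppose that all coordinates of $F_B(z)$ lie in $[-\Lambda,\Lambda]$ for every $B\in\mathcal A$.
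\begin{itemize}
\item[(a)] If $t$ is in the core of $B\in\mathcal A$, then $\Phi(z)=F_B(z)$.
\item[(b)] If $t\in B\in\mathcal A$, then each coordinate of $\Phi(z)$ lies between $0$ and the same coordinate of $F_B(z)$.
\item[(c)] If $t$ is in no cube of $\mathcal A$, then $\Phi(z)=0$.
\end{itemize}
Moreover, three layers transform $(\sigma(z),\sigma(-z))$ into $(\sigma(\Phi(z)),\sigma(-\Phi(z)))$. Their structure depends only on $\mu,d,q$, and they have at most $Cq^2\mu$ free parameters, all bounded by $\Lambda/\tau$.
\end{proposition}

The summand in \eqref{switch} is a known device. It is the test network of Kohler and Langer \cite{KL}, and a similar cutoff occurs in \cite{PV}.

\subsection{Deep ReLU nets for spatially sparse approximation}

\begin{proposition}\label{P2}
Let $1\le p<\infty$, and let $K\ge1$, $\ell\ge r$ and $L\ge3\ell+3$ be integers. There is a structure with $L$ hidden layers and
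\begin{equation}\label{count}
 n\le C\big(\delta K^d+K^{dr/\ell}\big)
\end{equation}
free parameters that has the following property. For each $f\in\Lips$ with $\|f\|_\infty\le M$, some net $h$ with this structure and with parameters bounded by $C_3K^{1+pr}$ satisfies
\[
 \|f-h\|_p\le CK^{-r}\delta^{1/p},\qquad \|h\|_\infty\le C .
\]
The constants $C$ and $C_3\ge1$ may also depend on $p$ and $L$.
\end{proposition}

With $K=N^*$ and $\ell=\lceil r\rceil$, this contains \cite[Proposition 2]{CLZZ}. It needs only $3\lceil r\rceil+3$ layers and no relation between $K$ and $N$.

The usual constructions \cite{Yarotsky,PV,KL,CLZZ} evaluate Taylor polynomials by approximate multiplication. We instead restrict a polynomial to smaller and smaller cubes around the input, and finally read off its constant term. Each restriction is linear in the coefficients, so \eqref{switch} can perform it. This is a form of the cascade algorithm. Daubechies et al.\ \cite{Dau} realized that algorithm by ReLU nets in order to approximate refinable functions, and \cite{Gan} gives a tensor-product version.

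\subsection{Learning rates for deep nets}

Let $\mathcal H$ be the set of nets with the structure of Proposition \ref{P2} and with parameters in $[-\mathcal R,\mathcal R]$. Let $f_{D,n,L}$ be any measurably chosen minimizer of $\mathcal E_D$ over $\mathcal H$, and let $\pi_M$ denote truncation to $[-M,M]$. As in \cite{CLZZ}, we allow every marginal $\rho_X$ of finite distortion, meaning that $\|f\|_\rho\le D_{\rho_X,p}\|f\|_p$ for all $f\in L^p(\I)$.

\begin{theorem}\label{T2}
Let $2\le p<\infty$, $m\ge2$, $f_\rho\in\Lips$ and $\mathcal R\ge C_3K^{1+pr}$. Then
\begin{equation}\label{erm}
 \E\|\pi_Mf_{D,n,L}-f_\rho\|_\rho^2\le
 C\Big(K^{-2r}\delta^{2/p}+\big(\delta K^d+K^{dr/\ell}\big)\frac{\log(m\mathcal R)}m\Big).
\end{equation}
In particular, the following two statements hold.

(a) Let $N^*\in\mathbb N$ satisfy $(N^*)^{2r+d}\sim m\delta^{2/p}/\log m$, and fix $\gamma\ge0$. Take $K=N^*$, $\ell=\lceil r\rceil$ and
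\begin{equation}\label{budget}
 L=\Big\lceil25+\frac{4r}d+\frac{2r^2}d+10r\Big\rceil,\qquad
 \mathcal R=C_3\max\big\{2(N^*)^{1+pr}\delta^{-1},\,(N^*)^{(2d+r)\gamma}\delta^{-\gamma/p}\big\}.
\end{equation}
Then $n\le C(N^*)^d$, and the risk in \eqref{erm} is at most $C\delta^{\frac{2d}{p(2r+d)}}(m/\log m)^{-\frac{2r}{2r+d}}$.

(b) Let $p=2$ and $m/\log m\ge N^{2r+2d}/s$. Take $K=\lceil(m/\log m)^{1/(2r+d)}\rceil$, $\ell=\lceil2r(r+d)/d\rceil$, $L=3\ell+3$ and $\mathcal R=C_3K^{1+2r}$. Then the risk is at most $C\delta(m/\log m)^{-\frac{2r}{2r+d}}$.

The constants, including $C_3$, may also depend on $p$, $L$, $\gamma$ and a bound for $D_{\rho_X,p}$.
\end{theorem}

Part (a) uses the depth, size and parameter bound of \cite[Theorem 2]{CLZZ}. Since $\frac{2d}{p(2r+d)}\ge\frac2p-\frac{2r}{2r+d}$, it implies the upper bound of that theorem, and it does not need the additional sample size condition imposed there. Part (b) matches \eqref{new} up to a logarithmic factor. For targets without sparseness, Nagler \cite{Nagler} has removed this factor by a more elaborate network construction. We do not attempt that here.

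The lower bound in \cite[Theorem 2]{CLZZ} is deduced there from the lower bound in \eqref{old}. For uniform $\rho_X$ and under \eqref{size}, it should be replaced by the lower bound in \eqref{new}, which holds for every estimator. We make no claim about the exact risk of the particular structure built in \cite{CLZZ}. In Section \ref{S5} we show that another structure with the same depth, size and parameter bounds violates the printed lower bound.

\section{Upper Bound Estimates}\label{S4}

Let $\mathcal P$ be the space of polynomials of total degree at most $u$ in $d$ variables. We identify $P\in\mathcal P$ with its coefficient vector and write $|P|_1$ for the $\ell^1$ norm of that vector. Since $\mathcal P$ is finite dimensional, $\|P\|_\infty\le|P|_1\le C\|P\|_\infty$.

Let $f\in Lip^{(r,c_0)}$ and let $B\subseteq\I$ be a cube of side $\beta$. The derivatives of order $u$ of $f\circ\phi_B$ oscillate by at most $C\beta^r$ on $\I$. Hence the Taylor polynomial $P_B\in\mathcal P$ of $f\circ\phi_B$ at the origin satisfies
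\begin{equation}\label{taylor}
 \|f\circ\phi_B-P_B\|_\infty\le C\beta^r .
\end{equation}

\subsection{Proof of the upper bound in Theorem \ref{T1}}\label{S4A}

Hoeffding's lemma \cite{Hoeffding} states that $\E\exp(t(Y-\E Y))\le\exp(M^2t^2/2)$ if $|Y|\le M$. So, almost surely,
\begin{equation}\label{subg}
 |f_\rho(x)|\le M,\qquad \E\big[\exp(t(y-f_\rho(x)))\,\big|\,x\big]\le\exp(M^2t^2/2)\quad(t\in\mathbb R).
\end{equation}
This is all that we use about the outputs in this subsection. The first lemma is the standard exponential moment bound for a finite class (cf.\ \cite{Barron}).

\begin{lemma}\label{L1}
Let $\mathcal G$ be a finite set of measurable functions from $\I$ to $[-M,M]$. Every estimator $g_D$ with values in $\mathcal G$ satisfies
\[
 \E\|g_D-f_\rho\|_\rho^2\le4\,\E[\mathcal E_D(g_D)-\mathcal E_D(f_\rho)]+\frac{16M^2\log\#\mathcal G}m .
\]
\end{lemma}

\begin{IEEEproof}
Let $\lambda=1/(4M^2)$. For fixed $g\in\mathcal G$, put $\Delta=g(x)-f_\rho(x)$ and
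\[
 Z=(g(x)-y)^2-(f_\rho(x)-y)^2=\Delta^2-2\Delta(y-f_\rho(x)).
\]
By \eqref{subg} and $\lambda\Delta^2\le1$, we have $\E[\exp(-\lambda Z)|x]\le\exp(-\lambda\Delta^2/2)\le1-\lambda\Delta^2/4$. Hence $\E\exp(-\lambda Z)\le\exp(-\lambda\|g-f_\rho\|_\rho^2/4)$. By independence,
\[
 V_g:=\lambda m\big(\tfrac14\|g-f_\rho\|_\rho^2-\mathcal E_D(g)+\mathcal E_D(f_\rho)\big)
\]
satisfies $\E\exp(V_g)\le1$. Jensen's inequality gives $\E V_{g_D}\le\log\E\sum_{g}\exp(V_g)\le\log\#\mathcal G$, which is the claim.
\end{IEEEproof}

The second lemma uses the coding idea of Kolmogorov and Tikhomirov \cite{KT}, arranged along a dyadic tree as in \cite{CDDD}. We prune the tree wherever the function vanishes, so that a single count covers both the support and the values. Put
\[
 n_j:=\min\big\{2^{jd},\ 3^d\max\{s,\delta2^{jd}\}\big\},\qquad j\in\mathbb N_0 .
\]

\begin{lemma}\label{L2}
For each $J\in\mathbb N_0$ there is a set $\mathcal G$ of measurable functions from $\I$ to $[-M,M]$ such that $\log\#\mathcal G\le C\sum_{j=0}^Jn_j$ and
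\[
 \min_{g\in\mathcal G}\|f-g\|_2^2\le Cn_J2^{-J(2r+d)}\qquad\text{for all } f\in\Lips \text{ with }\|f\|_\infty\le M .
\]
\end{lemma}

\begin{IEEEproof}
Given $f$, call a cube $B\in\mathcal B_{2^j}$ an \emph{active} cube of level $j$ if $f$ is not identically zero on $B$. Such a cube overlaps one of the cubes forming $S$. So level $j$ has at most $\min\{2^{jd},s(2^j/N+2)^d\}\le n_j$ active cubes.

Label each inactive cube by the symbol $*$. Label each active cube $B$ of level $j$ by the polynomial $Q_B$ obtained by rounding the coefficients of $P_B$ to $2^{-jr}\mathbb Z$. By \eqref{taylor},
\begin{equation}\label{label}
 \|f\circ\phi_B-Q_B\|_\infty\le C2^{-jr}.
\end{equation}

We count the labelings of levels $0,\dots,J$ that occur as $f$ varies. The root has at most $C$ possible labels, because $\|f\|_\infty\le M$. All children of an inactive cube are inactive. If $B'$ is an active child of a cube $B$ of level $j$, then \eqref{label} for $B$ and for $B'$ gives
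\[
 |Q_{B'}-Q_B\circ\phi_B^{-1}\circ\phi_{B'}|_1\le C2^{-jr}.
\]
The coefficients of $Q_{B'}$ lie in $2^{-(j+1)r}\mathbb Z$, so $B'$ has at most $C$ possible labels once $Q_B$ is known. Thus each labeling of level $j$ has at most $C^{2^dn_j}$ continuations to level $j+1$. In total there are at most $\exp(C\sum_{j\le J}n_j)$ labelings.

To each labeling attach the function $g$ that equals $\pi_M(Q_B\circ\phi_B^{-1})$ in the interior of each active cube $B$ of level $J$, and is zero elsewhere. Let $\mathcal G$ be the set of these functions. For the labeling of $f$, we have $|f-g|\le C2^{-Jr}$ on a set of measure at most $n_J2^{-Jd}$, and $f=g=0$ almost everywhere outside it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in \eqref{new}]
Let $J\in\mathbb N_0$ be least with $2^{J(2r+d)}\ge m$, and let $g_D$ minimize $\mathcal E_D$ over the set $\mathcal G$ of Lemma \ref{L2}. By \eqref{excess} and the two lemmas,
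\[
 \E\|g_D-f_\rho\|_\rho^2\le4\min_{g\in\mathcal G}\|g-f_\rho\|_2^2+\frac{16M^2\log\#\mathcal G}m\le\frac Cm\sum_{j=0}^Jn_j .
\]
The levels with $2^{jd}\le s$ contribute at most $2s$ to the sum. There are at most $\log_2(2/\delta)$ levels with $s<2^{jd}\le N^d$, and each contributes at most $3^ds$. The remaining levels contribute at most $2\cdot3^d\delta2^{Jd}$. Therefore, for every $m$,
\[
 e_m\le C\Big(\delta m^{-\frac{2r}{2r+d}}+\frac{s\log(2/\delta)}m\Big).
\]
Condition \eqref{size} says that $N^{2r+d}\le m\delta$. Under it,
\[
 \frac{s\log(2/\delta)}m=\frac{\delta N^d\log(2/\delta)}m\le\delta m^{-\frac{2r}{2r+d}}\cdot\delta^{\frac d{2r+d}}\log\frac2\delta ,
\]
and $\delta^{d/(2r+d)}\log(2/\delta)$ is bounded on $(0,1]$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P1}}

\begin{IEEEproof}
We have $G_B\ge0$ everywhere, $G_B=0$ on the core of $B$, and $G_B\ge\Lambda$ outside the interior of $B$. For $a\in\mathbb R$ and $G\ge0$, the number $\sigma(a-G)-\sigma(-a-G)$ lies between $0$ and $a$. It equals $a$ if $G=0$ and vanishes if $G\ge|a|$. Since the cubes have disjoint interiors, (a)--(c) follow.

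Recall that $z=\sigma(z)-\sigma(-z)$. The first layer copies $\sigma(\pm z)$ and computes the $2d$ ReLU terms of each $G_B$. The second computes the $2q$ ReLU terms of each summand in \eqref{switch}. The third computes $\sigma(\pm\Phi(z))$. The first two layers have at most $Cq\mu$ neurons, each with at most $Cq$ parameters, and the third has $4q\mu$ weights, equal to $\pm1$. All parameters are bounded by $\Lambda/\tau$. If $\mathcal A$ has fewer than $\mu$ cubes, we set the unused parameters to zero.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P2}}

The next lemma rests on a qualitative form of the Remez inequality \cite{BG}. It lets us dispense with any relation between $K$ and $N$.

\begin{lemma}\label{L3}
Let $f\in Lip^{(r,c_0)}$, let $B\subseteq\I$ be a cube of side $\beta$, and let $\theta>0$. If $|f|\le a$ on a subset of $B$ of measure at least $\theta|B|$, then $|f|\le C(a+\beta^r)$ on $B$, where $C$ may also depend on $\theta$.
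\end{lemma}

\begin{IEEEproof}
By \eqref{taylor}, it suffices to show that $\|P\|_\infty\le C\sup_E|P|$ for all $P\in\mathcal P$ and all $E\subseteq\I$ with $|E|\ge\theta$. If this fails, there are such $P_i,E_i$ with $\|P_i\|_\infty=1$ and $\sup_{E_i}|P_i|\to0$. A subsequence of $(P_i)$ converges uniformly to a polynomial $P\ne0$. Then $|\{|P|\le\eta\}|\ge\theta$ for every $\eta>0$. So $P$ vanishes on a set of positive measure, which is impossible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P2}]
Call $B\in\mathcal B_K$ \emph{heavy} if $|B\cap S|\ge|B|/2$. There are at most $2\delta K^d$ heavy cubes, so their union $H$ has measure at most $2\delta$. Outside $H$ we have $|f|\le CK^{-r}$, by Lemma \ref{L3}. By \eqref{taylor}, there is a constant $A$ with $|P_B|_1\le A$ for all $B$. Put
\[
 \kappa=\lceil K^{r/\ell}\rceil\le K,\qquad\Lambda=K+A,\qquad\tau=K^{-pr}/2 .
\]

\emph{Step 1: The net.} We apply \eqref{switch} to pairs $z=(t,P)\in\mathbb R^d\times\mathcal P$ in two ways:
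\begin{align*}
 \Phi_0:&\quad\mathcal A=\{\text{heavy cubes of }\mathcal B_K\},&F_B(t,P)&=(\phi_B^{-1}(t),\,P_B);\\
 \Phi_1:&\quad\mathcal A=\mathcal B_\kappa,&F_B(t,P)&=(\phi_B^{-1}(t),\,P\circ\phi_B).
\end{align*}
Each coordinate of $\phi_B$ has nonnegative coefficients with sum at most $1$, so $|P\circ\phi_B|_1\le|P|_1$. Hence, in both cases, the coefficients of $F_B$ are bounded by $\Lambda$. So are the coordinates of $F_B$ on the set $\Omega=\I\times\{P:|P|_1\le A\}$. Also $F_B(t,P)\in\Omega$ when $(t,P)\in\Omega$ and $t\in B$. By Proposition \ref{P1}(b) and (c), both $\Phi_0$ and $\Phi_1$ therefore map $\Omega$ into itself. Define
\[
 (t_0,P_0)=\Phi_0(x,0),\qquad(t_{i+1},P_{i+1})=\Phi_1(t_i,P_i)\quad(0\le i<\ell),\qquad h(x)=P_\ell(0).
\]
Then $|h|\le A$. For $x\notin H$ all $P_i$ vanish, so $h(x)=0$.

On $\I$ we have $\sigma(x)=x$ and $\sigma(-x)=0$, and $P_\ell(0)$ is a coordinate of $P_\ell$. So Proposition \ref{P1} realizes $h$ with $3\ell+3$ hidden layers. Any further layers copy $\sigma(\pm P_\ell(0))$. Taking $\mu=\lceil2\delta K^d\rceil$ for $\Phi_0$ and $\mu=\kappa^d$ for $\Phi_1$, we obtain a structure that is independent of $f$ and satisfies \eqref{count}. The parameters are bounded by $\Lambda/\tau\le C_3K^{1+pr}$.

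\emph{Step 2: The error.} Let $\langle\cdot\rangle$ denote the coordinatewise fractional part. Call a point $x$ of a heavy cube $B$ \emph{good} if $\langle K\kappa^ix\rangle\in[\tau,1-\tau]^d$ for $i=0,\dots,\ell$. When $x$ is uniform on $B$, each of these fractional parts is uniform on $\I$. So the points of $H$ that are not good have measure at most $2d(\ell+1)\tau|H|\le C\tau\delta$.

Let $x\in B$ be good. By induction, Proposition \ref{P1}(a) applies at every stage and $t_i=\langle K\kappa^ix\rangle$. Thus $t_0=\phi_B^{-1}(x)$ and $P_\ell=P_B\circ\phi$, where $\phi$ is the composition of the maps $\phi_{B'}$ for the $\ell$ cubes $B'\in\mathcal B_\kappa$ visited. This $\phi$ maps $\I$ onto a subcube of side $\kappa^{-\ell}\le K^{-r}$, and $\phi(t_\ell)=t_0$. By \eqref{taylor},
\[
 |h(x)-f(x)|\le|P_B(\phi(0))-P_B(\phi(t_\ell))|+|P_B(t_0)-f(x)|\le uA\kappa^{-\ell}+CK^{-r}\le CK^{-r}.
\]
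The same bound holds on $S\setminus H$, where $h=0$, and $f=h=0$ outside $S\cup H$. Since $|S\cup H|\le3\delta$,
\[
 \|f-h\|_p^p\le3\delta(CK^{-r})^p+C\tau\delta(M+A)^p\le C\delta K^{-pr}.
\]
This proves the proposition.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T2}}

\begin{IEEEproof}
The set $\{|f_\rho|\le M\}$ has full $\rho_X$-measure, so its Lebesgue measure is at least $D_{\rho_X,p}^{-p}$. Lemma \ref{L3} gives $\|f_\rho\|_\infty\le C$. Proposition \ref{P2}, with this bound in place of $M$, yields $h\in\mathcal H$ with $\|h-f_\rho\|_\rho^2\le CK^{-2r}\delta^{2/p}$.

Each neuron involves at most $n$ parameters. By induction on $k$, the neurons of layer $k$ are bounded by $(n\mathcal R)^k$ on $\I$. By the same induction, they change by at most $k\eta(n\mathcal R)^k$ when every parameter moves by at most $\eta$ within $[-\mathcal R,\mathcal R]$. This also holds for the output, with $k=L+1$.

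Take $1/\eta=m(L+1)(n\mathcal R)^{L+1}$. Round the parameters of each net in $\mathcal H$ towards zero to $\eta\mathbb Z$, and then apply $\pi_M$. This gives a finite set $\mathcal G$. Since $n\le CK^d\le C\mathcal R^d$,
\[
 \log\#\mathcal G\le n\log(1+2\mathcal R/\eta)\le Cn\log(m\mathcal R).
\]
The function $g_D\in\mathcal G$ obtained from $f_{D,n,L}$ is within $1/m$ of $\pi_Mf_{D,n,L}$ at every point. Truncation does not increase the empirical risk, so
\[
 \mathcal E_D(g_D)\le\mathcal E_D(h)+\frac{4M}m,\qquad
 \|\pi_Mf_{D,n,L}-f_\rho\|_\rho^2\le\|g_D-f_\rho\|_\rho^2+\frac{4M}m .
\]
Now \eqref{erm} follows from Lemma \ref{L1}, \eqref{excess} and \eqref{count}.

(a) From $1\le K^{2r+d}\le Cm\delta^{2/p}$ we see that $K$ and $1/\delta$ are bounded by fixed powers of $m$. Hence $\log(m\mathcal R)\le C\log m$. So \eqref{erm} is at most $C(K^{-2r}\delta^{2/p}+K^dm^{-1}\log m)$, and both terms have the stated order.

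(b) Since $N^d\ge1/\delta$, we have $K^{2r+d}\ge N^{2r+d}/\delta\ge\delta^{-(2r+2d)/d}$. It follows that $\delta K^d\ge K^{d^2/(2r+2d)}\ge K^{dr/\ell}$. So \eqref{erm} is at most $C\delta(K^{-2r}+K^dm^{-1}\log m)$, which has the stated order.
\end{IEEEproof}

\section{Proof of the Lower Bound}\label{S5}

We use Assouad's hypercube method \cite{Assouad} (see also \cite[Chap.~2]{Tsybakov}) and give the argument in full. The outputs take only the values $\pm M$, so all the distributions involved belong to $\mathcal M(N,s,r,c_0)$.

\begin{IEEEproof}[Proof of the lower bound in \eqref{new}]
By \eqref{size}, $N\le m^{1/(2r+d)}$. So there is a multiple $K$ of $N$ with $m^{1/(2r+d)}\le K\le2m^{1/(2r+d)}$. Fix $s$ cubes of $\mathcal B_N$. They are tiled by cubes $B_1,\dots,B_T\in\mathcal B_K$, where $T=\delta K^d$.

Fix a nonzero $\psi\in C^\infty(\mathbb R^d)$ with support in $(0,1)^d$. Scale it so that $|\psi|\le M/2$, and so that $|\partial^\alpha\psi|\le c_0/2$ and $\|\nabla\partial^\alpha\psi\|\le c_0$ for $|\alpha|=u$. For $\epsilon\in\{-1,1\}^T$, put
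\[
 g_k=K^{-r}\psi\circ\phi_{B_k}^{-1},\qquad f_\epsilon=\sum_{k=1}^T\epsilon_kg_k,\qquad
 w:=\|g_k\|_2^2=\|\psi\|_2^2K^{-2r-d}\le\frac{M^2}{4m}.
\]
The $g_k$ have disjoint supports. So $|f_\epsilon|\le M/2$ and, for $|\alpha|=u$,
\[
 |\partial^\alpha f_\epsilon(x)-\partial^\alpha f_\epsilon(x')|\le c_0K^{-v}\min\{1,K\|x-x'\|\}\le c_0\|x-x'\|^v .
\]
Thus $f_\epsilon\in\Lips$. Let $x$ be uniform, and let $y=\pm M$ with conditional probabilities $(1\pm f_\epsilon(x)/M)/2$. The regression function is then $f_\epsilon$. Let $\omega_\epsilon$ be the density of the sample $D$ with respect to Lebesgue measure in the $x_i$ and counting measure in the $y_i$, and let $\E_\epsilon$ be the corresponding expectation.

Suppose that $\epsilon$ and $\epsilon'$ differ only in coordinate $k$. Then
\[
 \int\sqrt{\omega_\epsilon\omega_{\epsilon'}}=\Big(\int_{\I}\sqrt{1-g_k^2/M^2}\,dx\Big)^m\ge\Big(1-\frac w{M^2}\Big)^m\ge\frac34 .
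\]
By the Cauchy--Schwarz inequality and $\int\max\{\omega_\epsilon,\omega_{\epsilon'}\}\le2$, this gives $\int\min\{\omega_\epsilon,\omega_{\epsilon'}\}\ge\frac12(\frac34)^2\ge\frac14$.

For an estimator $f_D$, put $R_k(\epsilon)=\E_\epsilon\int_{B_k}(f_D-\epsilon_kg_k)^2dx$. Since $(f_D-g_k)^2+(f_D+g_k)^2\ge2g_k^2$,
\[
 R_k(\epsilon)+R_k(\epsilon')\ge2w\int\min\{\omega_\epsilon,\omega_{\epsilon'}\}\ge\frac w2 .
\]
Averaging over $\epsilon$ and summing over $k$, we obtain
\[
 \max_\epsilon\E_\epsilon\|f_D-f_\epsilon\|_2^2\ge2^{-T}\sum_\epsilon\sum_{k=1}^TR_k(\epsilon)\ge\frac{Tw}4
 =\frac{\|\psi\|_2^2}4\,\delta K^{-2r}\ge C_1\delta m^{-\frac{2r}{2r+d}} .
\]
Together with Section \ref{S4A}, this proves Theorem \ref{T1}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{Cor}]
Since $2\log m>1$, the condition in \eqref{old} with $C^*=2$ implies \eqref{size}. Under \eqref{size}, Theorem \ref{T1} gives
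\[
 \frac{e_m}{\delta^{d/(2r+d)}m^{-2r/(2r+d)}}\sim\delta^{\frac{2r}{2r+d}} .
\]
This proves the first two assertions. For the third, take $s=1$ and $m=\lceil N^{2r+2d+1}\rceil$. Then \eqref{size} holds, and for any $C^*$ the condition in \eqref{old} holds for all large $N$. The ratio above is $O(N^{-2rd/(2r+d)})$, which tends to zero.
\end{IEEEproof}

We close by checking the two further claims made about the lower bounds of \cite{CLZZ}.

\emph{Gaussian noise.} Suppose that $y-f_\rho(x)$ is standard normal and independent of $x$, as in \cite[Assumption 1]{CLZZ}. If $\delta\le1/2$, Lemma \ref{L3} with $B=\I$ and $a=0$ bounds every $f\in\Lips$ by a constant depending only on $r,d,c_0$. So \eqref{subg} holds for a fixed $M\ge1$. Section \ref{S4A} and the counterexample above then apply unchanged.

\emph{ERM on deep nets.} Let $\rho_X$ be uniform, $p=2$ and $s=1$, and let $N\to\infty$. Put
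\[
 K=N^2,\qquad\ell=\lceil2r\rceil,\qquad m=\lceil K^{2r+d}\log K\rceil,\qquad N^*=\lceil K\delta^{1/(2r+d)}\rceil .
\]
Then $m/\log m\sim N^{4r+2d}$ and $(N^*)^{2r+d}\sim m\delta/\log m$, so the conditions on $m$ and $N^*$ in \cite[Theorem 2]{CLZZ} hold for large $N$. The values in \eqref{budget} satisfy $L\ge3\ell+3$ and $\mathcal R\ge C_3K^{1+2r}$. Since $K^{dr/\ell}\le N^d=\delta K^d$, the structure of Proposition \ref{P2} has $n\le C\delta K^d\le C(N^*)^d$ free parameters. Since $K\ge N^*$, it also has the approximation property of \cite[Proposition 2]{CLZZ}. By \eqref{erm}, ERM on this structure has risk at most $C\delta(m/\log m)^{-2r/(2r+d)}$. This is $o(\delta^{d/(2r+d)}m^{-2r/(2r+d)})$, because $\delta\log m\to0$.

\end{document}
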